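# Approximate Kuznetsov Independence and Strong Extensions: Sharp Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cozman and de Campos proved that a closed convex credal set on a finite product space contains the strong extension of its marginals whenever it is factorizing. We extend their theorem to credal sets that factorize only up to an error $\varepsilon$. Suppose there are $n\ge2$ variables with $D$ joint values, and let $m$ be the number of non-binary variables, with $m=1$ if there are none. We show that every distribution in the strong extension is within total variation distance $61n^2D^4\varepsilon^{m/(3m-2)}$ of the credal set. No assumption is made on the marginals. The exponent is optimal on every such product space, even under approximate Kuznetsov independence. For the strong versions of factorization and Kuznetsov independence, the optimal exponent is $1/2$ whenever $m\ge2$. Finally, we show by examples that factorization for non-negative functions alone does not imply containment, and that Kuznetsov independence does not imply strong Kuznetsov independence.

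*Key words:* Credal sets, lower expectations, Kuznetsov independence, strong extension, stability.

## 1. Introduction

Sets of probability distributions, or *credal sets*, serve as models of uncertainty in statistics [2, 18], in decision theory [10, 13] and in artificial intelligence [5]. Large models of this kind are usually assembled from small ones through judgments of independence, and such judgments can be formalized in several ways.

One way is to multiply distributions. The *strong extension* of given marginal credal sets is the convex hull of all products of their elements. Another way, proposed by Kuznetsov [12], is to multiply intervals of expectations. Variables $X_1,\dots,X_n$ are *Kuznetsov independent* if

$$\mathbb E\Big[\prod_{i=1}^n f_i(X_i)\Big]=\boxtimes_{i=1}^n\,\mathbb E[f_i(X_i)] \tag{1}$$

for all bounded $f_1,\dots,f_n$. Here $\mathbb E$ is the interval between lower and upper expectation, and $\boxtimes$ is the product of intervals. A credal set is *factorizing* if Expression (1) holds whenever at most one of the functions takes negative values.

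The relation between these approaches was studied by Cozman [6] and by De Cooman, Miranda and Zaffalon [9]. The result closest to ours is due to Cozman and de Campos [7, Theorem 1]: on finite spaces, a closed convex factorizing credal set contains the strong extension of its marginals. Later work has applied this result to p-boxes [14], characterized the strong extension [20], and established factorization properties on infinite spaces [8]. These results concern exact identities. We know of no earlier bound on how much of the strong extension can be lost when Expression (1) holds only approximately, as it will if expectations are elicited or computed with limited accuracy.

In this paper we determine the order of this loss. On a fixed finite product space with $m\ge1$ non-binary variables, an error $\varepsilon$ in Expression (1) permits a loss of order

$$\varepsilon^{m/(3m-2)}$$

and no more. The exponents are $1,\ 1/2,\ 3/7,\ 2/5,\dots$, and they decrease to $1/3$. If all variables are binary, the exponent is $1$. The theorem of Cozman and de Campos is the case $\varepsilon=0$.

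Section 2 defines the quantities involved. Section 3 proves the upper bound and derives a version for finite sums of product functions on arbitrary spaces.

Section 4 constructs credal sets that attain the exponent. The construction also shows that a remark in [7], on factorization for positive functions, does not hold as stated.

Section 5 finds the optimal exponent for strong factorization and strong Kuznetsov independence. It also gives a negative answer to the question in [7] of whether Kuznetsov independence implies its strong version.

## 2. Background: Credal sets, defects, gaps

Except in Corollary 2, we have $n\ge2$ variables, and $X_i$ has finitely many values, $d_i\ge2$ in number. Put

$$D=\prod_{i=1}^n d_i,\qquad m=\max\big(1,\ \#\{i:d_i\ge3\}\big).$$

We treat functions and mass functions as vectors, so that $E_p[f]=p\cdot f$. The mass function concentrated at $x$ is $\delta_x$.

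Let $K=K(X_1,\dots,X_n)$ be a nonempty closed convex set of joint mass functions. Its lower and upper expectations are $\underline E[h]=\min_{p\in K}E_p[h]$ and $\overline E[h]=-\underline E[-h]$. Its marginal credal sets are denoted by $K(X_i)$. Their strong extension is

$$S=\operatorname{conv}\Big\{\prod_i q_i(X_i):q_i\in K(X_i)\Big\},$$

with lower expectation $\underline E_S$. The lower endpoint of the right side of Expression (1) is

$$\underline e_{f_1,\dots,f_n}=\min_{q_i\in K(X_i)}\prod_i E_{q_i}[f_i].$$

The *Kuznetsov defect* $\varepsilon_{\rm K}(K)$ is the supremum of

$$\Big|\,\underline E\Big[\prod_i f_i\Big]-\underline e_{f_1,\dots,f_n}\Big|$$

over functions $f_i(X_i)$ with values in $[-1,1]$. The *factorization defect* $\varepsilon_{\rm f}(K)$ is the same supremum restricted to tuples in which at most one function takes negative values. Thus $\varepsilon_{\rm f}\le\varepsilon_{\rm K}$. By rescaling functions and changing the sign of one of them, we see that $K$ is factorizing exactly when $\varepsilon_{\rm f}(K)=0$, and Kuznetsov exactly when $\varepsilon_{\rm K}(K)=0$.

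The *gap* of $K$ is

$$\Gamma(K)=\max_{q\in S}\min_{p\in K}\tfrac12\|p-q\|_1=\max_{0\le h\le1}\big(\underline E[h]-\underline E_S[h]\big). \tag{2}$$

The second equality follows from the minimax theorem and the identity $\frac12\|p-q\|_1=\max_{0\le h\le1}(p-q)\cdot h$. The gap is zero exactly when $S\subseteq K$. Only this one-sided distance can be controlled, because a Kuznetsov credal set may be strictly larger than $S$ [7, Example 2].

We use John's theorem [11]: a compact convex set $B$ of dimension $r$ contains an ellipsoid $c+\mathcal E$, with center $c$, such that $B\subseteq c+r\mathcal E$. Suppose $B$ consists of mass functions on $d$ values, and let $V$ be the space of vectors in $\mathbb R^d$ with sum zero. We then obtain an orthonormal basis $v_1,\dots,v_{d-1}$ of $V$ and numbers $R_k\ge0$ such that

$$c+\mathcal E\subseteq B\subseteq c+(d-1)\mathcal E,\qquad \mathcal E=\Big\{\sum_k s_kR_kv_k:\sum_k s_k^2\le1\Big\}. \tag{3}$$

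Some or all of the $R_k$ vanish if $B$ has dimension less than $d-1$. We call $(c,(v_k),(R_k))$ a *frame* of $B$.

For $b\in B$, the point $c-(b-c)/(d-1)$ belongs to $B$. Hence every affine function $\ell$ that is non-negative on $B$ satisfies

$$\ell(b)\le d\,\ell(c)\qquad\text{for all }b\in B. \tag{4}$$

## 3. Approximate factorization and strong extensions

The proof in [7] chooses functions that expose points of the marginal credal sets, and shows that a distribution minimizing their product must factorize. A related principle, that an extreme marginal forces a product, is familiar for tensor products of convex sets [1]. We keep this plan. However, an exposed point may be exposed very weakly, so that a small error changes the minimizer a great deal. We will therefore choose points that are well exposed, in a norm adapted to the function whose lower expectation we want to bound.

Fix $\varepsilon>0$ with $\varepsilon_{\rm f}(K)\le\varepsilon$. A *weight for $X_j$* is a product $g=\prod_{i\ne j}g_i(X_i)$ with $0\le g_i\le1$. If $\underline E[G(X_j)]\ge0$, then the definition of the defect gives

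$$E_p[Gg]\ge-\varepsilon\max|G|\qquad\text{for all }p\in K\text{ and all weights }g\text{ for }X_j. \tag{5}$$

We first show that a single distribution can nearly minimize a function of each variable, whatever the weight.

**Lemma 1.** *Suppose $|F_i(X_i)|\le1$ and $\underline E[F_i]=0$ for each $i$. Then there is $p\in K$ such that $|E_p[F_jg]|\le7n\varepsilon$ for every $j$ and every weight $g$ for $X_j$.*

PROOF. Put $u_i=1+F_i/n$. Then $0\le u_i\le1+1/n$ and $\underline E[u_i]=1$. As $(1+1/n)^n<3$, some $p\in K$ satisfies $E_p[\prod_iu_i]\le1+3\varepsilon$.

Fix $j$, and relabel the variables so that $j=1$. We have

$$\prod_i u_i=1+\frac{F_1}{n}+\frac1n\sum_{i=2}^nF_i\prod_{l<i}u_l.$$

By Expression (5), each term of the last sum has expectation at least $-3\varepsilon$. Therefore $E_p[F_1]\le3n\varepsilon+3(n-1)\varepsilon\le6n\varepsilon$.

For a weight $g=\prod_{i\ge2}g_i$, the function $1-g=\sum_{i\ge2}(1-g_i)\prod_{2\le l<i}g_l$ is a sum of $n-1$ weights. Using Expression (5) again,

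$$-\varepsilon\le E_p[F_1g]=E_p[F_1]-E_p[F_1(1-g)]\le7n\varepsilon.\qquad\square$$

Next we find a well exposed point in any cap of a marginal credal set. We do so by adding a quadratic term to a linear objective. This device goes back to the farthest-point proof of Straszewicz's theorem [17, Theorem 18.6], and it is akin to smooth variational principles [3].

**Lemma 2.** *Let $X$ have $d\ge2$ values and a closed convex credal set $K(X)$. Let $0<t\le1$, and let $\phi(X)$ satisfy $\max\phi-\min\phi\le1$. Take a frame $(c,(v_k),(R_k))$ of*

$$B=\{a\in K(X):a\cdot\phi\le\underline E[\phi]+t\},$$

*and put $\rho_k=\max(dR_k,t)$. There are $z\in B$ and a function $F(X)$, with $|F|\le1$ and $\underline E[F]=0$, such that the functions $w_k(x)=v_k(x)-z\cdot v_k$ satisfy the following.*

*(i) If $d=2$, then $w_1=\sqrt2F$ or $w_1=-\sqrt2F$.*

*(ii) If $d\ge3$, then for all $a\in K(X)$, all $k$ and all $\theta\in[0,1]$,*

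$$\frac{t\theta}{\rho_k}\,|a\cdot w_k|\le16\,a\cdot F+t\theta^2.$$

PROOF. For any mass function $z$, we have $z\cdot w_k=0$. As $v_k$ is a unit vector, it follows that

$$\min w_k\le0\le\max w_k,\qquad\max w_k-\min w_k\le\sqrt2. \tag{6}$$

If $d=2$, then $K(X)$ is a segment or a point. Let $z$ be an endpoint that minimizes $a\cdot\phi$. Then $a\cdot w_1=(a-z)\cdot v_1$ does not change sign on $K(X)$, and one of the functions $\pm w_1/\sqrt2$ serves as $F$.

Now let $d\ge3$. Give $V$ the inner product

$$\langle y,y'\rangle=\sum_k\frac{(y\cdot v_k)(y'\cdot v_k)}{\rho_k^2},$$

with norm $\|\cdot\|$. Then $\|y\|\le\|y\|_2/t$, and Expression (3) gives $\|b-c\|\le1$ for $b\in B$. Put $\psi(a)=(a\cdot\phi-\underline E[\phi])/t$, and let $z$ minimize

$$\psi(a)-\tfrac18\|a-c\|^2$$

over $B$. The minimum is at most zero, because $\psi$ vanishes at some point of $B$. Hence $\psi(z)\le1/8$. Define an affine function on all mass functions by

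$$L(a)=\psi(a)-\psi(z)-\tfrac14\langle z-c,a-z\rangle.$$

We have $L(z)=0$, and the choice of $z$ gives $L(a)\ge\|a-z\|^2/8$ for $a\in B$.

If $a\in K(X)\setminus B$, the segment from $z$ to $a$ contains a point $b\in B$ with $\psi(b)=1$. Since $\|b-z\|\le2$,

$$L(b)\ge\tfrac78-\tfrac12\ge\tfrac18\|b-z\|.$$

Scaling along the segment gives $L(a)\ge\|a-z\|/8$. Thus, for every $a\in K(X)$ and $\theta\in[0,1]$,

$$8L(a)\ge\min\big(\|a-z\|^2,\|a-z\|\big)\ge\theta\|a-z\|-\theta^2. \tag{7}$$

Set $F(x)=tL(\delta_x)/2$. Then $a\cdot F=tL(a)/2$, so $\underline E[F]=0$. Also,

$$2|F(x)|\le|\phi(x)-z\cdot\phi|+\tfrac14\|\delta_x-z\|_2\le1+\tfrac{\sqrt2}{4}<2.$$

Finally, $|a\cdot w_k|=|(a-z)\cdot v_k|\le\rho_k\|a-z\|$. Multiplying Expression (7) by $t$ proves (ii). $\square$

We can now prove our main result.

**Theorem 1.** *Let $K$ be a closed convex credal set for $n\ge2$ variables with finitely many values, with $D$ and $m$ as in Section 2. Then*

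$$\Gamma(K)\le61\,n^2D^4\,\varepsilon_{\rm f}(K)^{\,m/(3m-2)}.$$

PROOF. Since $\Gamma(K)\le1$, we may assume $\varepsilon_{\rm f}(K)\le1$. It suffices to prove the bound with $\varepsilon_{\rm f}(K)$ replaced by any $\varepsilon\in(0,1]$ such that $\varepsilon\ge\varepsilon_{\rm f}(K)$. Put

$$t=\varepsilon^{m/(3m-2)},\qquad\theta=t^{1-1/m}.$$

Then $t\theta^2=\varepsilon\le t$ and $\theta t^{1/m}=t$.

Fix $h$ with values in $[0,1]$, and put $H=h-\underline E_S[h]$. For vectors $y_1,\dots,y_n$, write

$$H(y_1,\dots,y_n)=\sum_{x_1,\dots,x_n}H(x_1,\dots,x_n)\prod_iy_i(x_i).$$

This multilinear form is non-negative on $\prod_iK(X_i)$ and vanishes at some $(a_1,\dots,a_n)$ in that set. By Expression (2), we need $p\in K$ with $E_p[H]\le61n^2D^4t$. We will find caps on whose product $H$ is small, then choose $p$, and then expand $H$ along the axes of the caps.

*Part 1)* For $i=1,\dots,n$ in turn, define

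$$\phi_i(x)=H(c_1,\dots,c_{i-1},\delta_x,a_{i+1},\dots,a_n),\qquad B_i=\{a\in K(X_i):a\cdot\phi_i\le\underline E[\phi_i]+t\},$$

and take a frame $(c_i,(v_{i,k}),(R_{i,k}))$ of $B_i$. Note that $\max\phi_i-\min\phi_i\le1$.

As $c_i\cdot\phi_i\le a_i\cdot\phi_i+t$, each replacement of $a_i$ by $c_i$ increases $H$ by at most $t$. So $H(c_1,\dots,c_n)\le nt$. Applying Expression (4) to one argument at a time, we obtain

$$0\le H(b_1,\dots,b_n)\le nDt\qquad\text{whenever }b_i\in B_i\text{ for all }i. \tag{8}$$

*Part 2)* Apply Lemma 2 to each $B_i$, obtaining $z_i$, $F_i$, $w_{i,k}$ and $\rho_{i,k}$. Let $p\in K$ be given by Lemma 1 for $F_1,\dots,F_n$. We claim that, for every weight $g$ for $X_j$,

$$|E_p[w_{j,k}\,g]|\le\begin{cases}10\,n\varepsilon&\text{if }d_j=2,\\122\,n\theta\rho_{j,k}&\text{if }d_j\ge3.\end{cases} \tag{9}$$

The first case follows from Lemma 2(i), because $7\sqrt2<10$. In the second case, consider

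$$G_\pm=16F_j+t\theta^2\pm\frac{t\theta}{\rho_{j,k}}\,w_{j,k}.$$

Lemma 2(ii) gives $\underline E[G_\pm]\ge0$, and $|G_\pm|\le17+\sqrt2<19$. By Expression (5) and Lemma 1,

$$\frac{t\theta}{\rho_{j,k}}\,|E_p[w_{j,k}\,g]|\le112n\varepsilon+t\theta^2+19\varepsilon\le122\,nt\theta^2.$$

This proves the claim.

*Part 3)* Put $v_{i,0}=z_i$ and $w_{i,0}=1$. Expanding $\delta_x-z_i$ in the orthonormal basis gives $\delta_x=\sum_{k=0}^{d_i-1}w_{i,k}(x)v_{i,k}$. By multilinearity,

$$E_p[H]=\sum_{\mathbf k}H_{\mathbf k}M_{\mathbf k},\qquad H_{\mathbf k}=H(v_{1,k_1},\dots,v_{n,k_n}),\qquad M_{\mathbf k}=E_p\Big[\prod_iw_{i,k_i}\Big].$$

The sum has $D$ terms. We show that each is at most $122n^2D^{5/2}t$ in absolute value. The term with $\mathbf k=\mathbf 0$ lies in $[0,nDt]$ by Expression (8).

Fix $\mathbf k\ne\mathbf0$, and let $J=\{i:k_i\ne0\}$. There are two bounds on the coefficient:

$$|H_{\mathbf k}|\le\sqrt D,\qquad|H_{\mathbf k}|\prod_{i\in J}R_{i,k_i}\le nDt. \tag{10}$$

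The first holds because $|H|\le1$ and $\|v_{i,k}\|_1\le\sqrt{d_i}$. For the second, take $\sigma\in\{-1,1\}^J$. Put $b_i^\sigma=c_i+\sigma_iR_{i,k_i}v_{i,k_i}$ for $i\in J$, and $b_i^\sigma=z_i$ otherwise. Then $b_i^\sigma\in B_i$ for all $i$, and

$$H_{\mathbf k}\prod_{i\in J}R_{i,k_i}=2^{-|J|}\sum_\sigma\Big(\prod_{i\in J}\sigma_i\Big)H(b_1^\sigma,\dots,b_n^\sigma).$$

Expression (8) now applies.

To bound $M_{\mathbf k}$, choose any $j\in J$, and split each $w_{i,k_i}$ with $i\in J\setminus\{j\}$ into its positive and negative parts. By Expression (6), the maxima of the two parts add up to at most $\sqrt2$. Hence $\prod_{i\ne j}w_{i,k_i}$ is a linear combination of weights for $X_j$, with coefficients of total absolute value at most $2^{(n-1)/2}\le\sqrt D$. So $|M_{\mathbf k}|$ is at most $\sqrt D$ times the bound in Expression (9) for $w_{j,k_j}$.

If $J$ contains the index of a binary variable, choose it as $j$. Then $|H_{\mathbf k}M_{\mathbf k}|\le10nD\varepsilon\le10nDt$.

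Otherwise $|J|\le m$. Choose $j\in J$ for which $R=R_{j,k_j}$ is smallest. Use the first bound in Expression (10) if $R\le t^{1/|J|}$, and the second if $R>t^{1/|J|}$. In both cases,

$$|H_{\mathbf k}|\,R\le nD\,t^{1/|J|}\le nD\,t^{1/m}.$$

Since $\rho_{j,k_j}=\max(d_jR,t)$ and $|H_{\mathbf k}|\,t\le\sqrt D\,t^{1/m}$, we get $|H_{\mathbf k}|\,\rho_{j,k_j}\le nD^2t^{1/m}$. Consequently,

$$|H_{\mathbf k}M_{\mathbf k}|\le122\,n^2D^{5/2}\,\theta t^{1/m}=122\,n^2D^{5/2}\,t.$$

Summing over $\mathbf k$ and using $D\ge4$, we obtain $E_p[H]\le122n^2D^{7/2}t\le61n^2D^4t$. $\square$

The proof does not use the theorem of Cozman and de Campos, which follows by taking $\varepsilon_{\rm f}(K)=0$. Their corollary on external additivity also has an approximate version, and here the error is linear. Lemma 1, with $F_i=f_i-\underline E[f_i]$ and $g=1$, gives:

**Corollary 1.** *For $K$ as in Theorem 1 and functions $f_i(X_i)$ with values in $[0,1]$,*

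$$0\le\underline E\Big[\sum_if_i\Big]-\sum_i\underline E[f_i]\le7n^2\varepsilon_{\rm f}(K).$$

For a function that is a sum of few products, the number of values can be removed from the bound. In the next statement the variables range over arbitrary sets, and $K$ is any nonempty set of positive normalized linear functionals on the bounded functions. Lower expectations and defects are defined with infima in place of minima.

**Corollary 2.** *If $h=\sum_{k=1}^r\prod_{i=1}^nf_{ik}(X_i)$ with $|f_{ik}|\le1$, then*

$$\underline E[h]\le\inf_{q_i\in K(X_i)}\sum_{k=1}^r\prod_{i=1}^nE_{q_i}[f_{ik}]+122\,n^2r^n(2r+1)^{4n}\,\varepsilon_{\rm f}(K)^{\,n/(3n-2)}.$$

PROOF. Given $(x_1,\dots,x_n)$, draw variables $Y_i\in\{0,\pm1,\dots,\pm r\}$ independently. Let $Y_i=\pm k$ have probability $\max(\pm f_{ik}(x_i),0)/r$, and put the remaining mass at $0$. Let $K'$ be the closed convex hull of the distributions of $(Y_1,\dots,Y_n)$ induced by $K$.

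Conditional expectation given the $X_i$ sends a product of functions of the $Y_i$ to a product of functions of the $X_i$, and it preserves the bounds on each factor. Hence $\varepsilon_{\rm f}(K')\le\varepsilon_{\rm f}(K)$. The function

$$h'=\sum_{k=1}^r\prod_i\big(I_{\{Y_i=k\}}-I_{\{Y_i=-k\}}\big)$$

has values in $[-1,1]$ and conditional expectation $h/r^n$. Apply Theorem 1 and Expression (2) to $K'$ and $(1+h')/2$. The statement follows because the infimum of a multilinear form over a product of sets does not change when the sets are replaced by their closed convex hulls. $\square$

## 4. Optimality of the exponent

One might hope for a better exponent when the defect is measured over all signed functions, as in Kuznetsov's definition. This is not possible on any finite product space.

**Theorem 2.** *Fix $n\ge2$ and $d_1,\dots,d_n\ge2$. There is $\gamma_m>0$, depending only on $m$, such that for every $\varepsilon\in(0,1]$ some closed convex credal set $K$ on this product space satisfies*

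$$\varepsilon_{\rm f}(K)\le\varepsilon_{\rm K}(K)\le\varepsilon,\qquad\Gamma(K)\ge\gamma_m\,\varepsilon^{m/(3m-2)}.$$

PROOF. Adding values of probability zero changes neither the gap nor the Kuznetsov defect. The same is true of adding a variable fixed at one value, since its function contributes a scalar in $[-1,1]$ that can be absorbed into another factor.

For $m=1$ it is therefore enough to take two variables with values $0,1$ and the single mass function $p(x,y)=(1+\varepsilon(-1)^{x+y})/4$. Its Kuznetsov defect is $\varepsilon$, and its gap is $\varepsilon/2$.

For $m\ge2$ it is enough to take $m$ variables with values $-1,0,1$. We construct a credal set, bound its gap, and then bound its defect.

*Part 1)* For $u\in[-1,1]$, define

$$q_u(\pm1)=\frac14+\frac{|u|^m\pm u}{8},\qquad q_u(0)=\frac12-\frac{|u|^m}{4}.$$

All these probabilities are at least $1/8$. The functions $\xi(x)=4x$ and $\zeta(x)=4x^2-2$ satisfy $q_u\cdot\xi=u$ and $q_u\cdot\zeta=|u|^m$. Let $\tau_u=dq_u/du$. The entries of $\tau_u$ add up to zero, and they have absolute value at most $1/4$ when $|u|\le1/2$.

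Fix $s\in(0,1/2]$. For $\mathbf u\in[-1,1]^m$, let $\chi(\mathbf u)=1$ if $\max_i|u_i|<s$, and $\chi(\mathbf u)=0$ otherwise. Put

$$p_{\mathbf u}(x_1,\dots,x_m)=\prod_iq_{u_i}(x_i)+s^m\chi(\mathbf u)\prod_i\tau_{u_i}(x_i).$$

The second term has absolute value at most $8^{-m}$, and it vanishes when summed over any one variable. So $p_{\mathbf u}$ is a mass function with marginals $q_{u_i}$. Let $K_s$ be the closed convex hull of all $p_{\mathbf u}$. Each of its marginal credal sets is the convex hull of the curve $\{q_u\}$, regardless of $s$.

*Part 2)* Take $h=\sum_i\zeta(X_i)+\prod_i\xi(X_i)$. The inequality of arithmetic and geometric means gives $|\prod_iu_i|\le\frac12\sum_i|u_i|^m$. Hence

$$E_{p_{\mathbf u}}[h]=\sum_i|u_i|^m+\prod_iu_i+s^m\chi(\mathbf u)\ge\frac12\sum_i|u_i|^m+s^m\chi(\mathbf u)\ge\frac{s^m}{2}.$$

The mass function $\prod_iq_0(X_i)$ belongs to the strong extension and gives $h$ expectation zero. As $\max h-\min h\le4^{m+1}$,

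$$\Gamma(K_s)\ge\frac{s^m}{2\cdot4^{m+1}}. \tag{11}$$

*Part 3)* Take functions with $|f_i|\le1$. Write $\varphi_i(u)=q_u\cdot f_i$ and $\underline e=\underline e_{f_1,\dots,f_m}$. Then $\mathbb E[f_i]=\varphi_i([-1,1])$, and

$$E_{p_{\mathbf u}}\Big[\prod_if_i\Big]=\prod_i\varphi_i(u_i)+s^m\chi(\mathbf u)\prod_i\varphi_i'(u_i). \tag{12}$$

The number $\underline e$ is a product of endpoints of the intervals $\mathbb E[f_i]$. Choose each $u_i$ so that $\varphi_i(u_i)$ is the corresponding endpoint. Either $\chi(\mathbf u)=0$, or $u_1$ is an interior extremum of $\varphi_1$. In both cases the last term of Expression (12) vanishes. Thus $\underline E[\prod_if_i]\le\underline e$.

For a lower bound on Expression (12), we need only consider $\mathbf u$ with $\chi(\mathbf u)=1$. Put $y_i=\varphi_i(u_i)$ and $\eta_i=\varphi_i'(u_i)$, and note that $|\eta_i|\le1$. Let $r_i$ be the largest number in $[0,1]$ such that both $y_i+r_i\eta_i$ and $y_i-r_i\eta_i$ belong to $\mathbb E[f_i]$. We claim that

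$$|\eta_i|\le A\,r_i\max(s,r_i)^{m-2},\qquad A=m^24^{m-1}. \tag{13}$$

This is clear if $\eta_i=0$ or $r_i\ge1/4$. In the remaining case, $y_i$ is interior to $\mathbb E[f_i]$, so $r_i>0$, and $r_i|\eta_i|$ is the distance from $y_i$ to the nearer endpoint. The function $\varphi_i$ is an affine function plus $\beta_i|u|^m$, where

$$\beta_i=\frac{f_i(1)+f_i(-1)-2f_i(0)}{8}.$$

Therefore $|\varphi_i''(u)|\le m^2|u|^{m-2}/2$. Move $u_i$ by $2r_i$ in the direction in which the linear approximation of $\varphi_i$ approaches the nearer endpoint. The new point lies in $[-1,1]$, so its image lies in $\mathbb E[f_i]$. Taylor's formula gives

$$2r_i|\eta_i|-m^2r_i^2(s+2r_i)^{m-2}\le r_i|\eta_i|,$$

and Expression (13) follows.

Suppose first that $\prod_ir_i\ge s^m$. Choose $r_i'\in[0,r_i]$ with $\prod_ir_i'=s^m$. Expression (12) is the average of $\prod_i(y_i+\sigma_ir_i'\eta_i)$ over all sign vectors with $\prod_i\sigma_i=1$. Each of these products has its factors in the intervals $\mathbb E[f_i]$, so the average is at least $\underline e$.

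Suppose instead that $\prod_ir_i<s^m$. Then some $r_j$ is less than $s$, and Expression (13) gives $\prod_i|\eta_i|\le A^ms^ms^{m-2}$. Expression (12) is then at least $\underline e-A^ms^{3m-2}$.

We have shown that $\varepsilon_{\rm K}(K_s)\le A^ms^{3m-2}$. Take $s=(\varepsilon/A^m)^{1/(3m-2)}$, which is at most $1/2$ because $A\ge16$. Expression (11) completes the proof. $\square$

The constant in Theorem 1 is polynomial in $D$, since $n\le\log_2D$. We have not optimized its degree, but some power of $D$ is necessary.

**Example 1.** Take $n$ binary variables, and let $K$ contain only the uniform distribution $p$ on strings of even parity. The marginals are uniform, so $\Gamma(K)=1/2$. Also,

$$E_p\Big[\prod_if_i\Big]-\prod_iE_p[f_i]=\prod_i\frac{f_i(0)-f_i(1)}{2}.$$

Hence $\varepsilon_{\rm f}(K)=2^{1-n}=2/D$. For binary variables, the constant in Theorem 1 must therefore be at least $D/4$. $\square$

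A remark following Theorem 1 of [7] says that its proof needs factorization only for positive functions. That proof relies on Expression (6) of [7], whose derivation uses a function of both signs. The next example shows that such functions cannot be dispensed with. The theorem in [7] is not affected.

**Example 2.** Take $K_s$ with $m=2$ and $s=1/4$. By Expression (11), it does not contain the strong extension of its marginals. We check that it satisfies Expression (1) exactly for all non-negative $f_1,f_2$.

We may assume $\max f_i=1$. Then $\varphi_i\ge1/8$ and $|\beta_i|\le1/4$. For $|u_i|<s$ we also have $|\eta_i|\le1/4$, and

$$\varphi_i(u_i\pm\eta_i)=y_i\pm\eta_i^2+\beta_i\eta_i^2.$$

So $y_i$ is at distance at least $\frac34\eta_i^2$ from each endpoint of $\mathbb E[f_i]$. Both $y_1y_2-\underline E[f_1]\,\underline E[f_2]$ and $\overline E[f_1]\,\overline E[f_2]-y_1y_2$ are then at least

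$$\tfrac{3}{32}(\eta_1^2+\eta_2^2)\ge s^2|\eta_1\eta_2|.$$

Thus Expression (12) always lies in $\mathbb E[f_1]\boxtimes\mathbb E[f_2]$. Both endpoints are attained, by the argument that follows Expression (12). $\square$

## 5. Strong Kuznetsov independence and its exponent

De Cooman et al. [9] also consider factorization between groups of variables. For disjoint nonempty groups $\mathbf W$ and $\mathbf Z$, regard $K(\mathbf W,\mathbf Z)$ as a credal set for two variables. Let $\varepsilon_{\rm sf}(K)$ and $\varepsilon_{\rm sK}(K)$ be the largest factorization defect and the largest Kuznetsov defect among these credal sets. They vanish exactly when $K$ is *strongly factorizing* and *strongly Kuznetsov*, respectively.

With these defects, the exponent stops decreasing at two non-binary variables.

**Theorem 3.** *Let $K$ be as in Theorem 1. Put $\alpha=1$ if $m=1$, and $\alpha=1/2$ if $m\ge2$. Then*

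$$\Gamma(K)\le244\,nD^4\,\varepsilon_{\rm sf}(K)^{\alpha}.$$

*On each finite product space the exponent $\alpha$ is optimal, even if $\varepsilon_{\rm sf}$ is replaced by $\varepsilon_{\rm sK}$.*

PROOF. We may assume $\varepsilon=\varepsilon_{\rm sf}(K)\le1$. If some variable is non-binary, label it $X_1$. Let $\Gamma_k$ be the gap of $K(X_1,\dots,X_k)$, so that $\Gamma_1=0$.

Take $q_i\in K(X_i)$, and choose $p\in K(X_1,\dots,X_k)$ within total variation distance $\Gamma_k$ of $\prod_{i\le k}q_i$. Apply Theorem 1 to the two variables $(X_1,\dots,X_k)$ and $X_{k+1}$. The exponent is at least $1/2$, and it is $1$ when $m=1$, because $X_{k+1}$ is then binary. So $p\,q_{k+1}$ is within $244D^4\varepsilon^\alpha$ of $K(X_1,\dots,X_{k+1})$. By the triangle inequality and the convexity of the distance to a convex set,

$$\Gamma_{k+1}\le\Gamma_k+244D^4\varepsilon^\alpha.$$

The bound follows by induction.

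For optimality, use the two-variable examples in the proof of Theorem 2: the binary one if $m=1$, and the ternary one if $m\ge2$. Fix every other variable at one value. If $\mathbf W$ and $\mathbf Z$ each contain one of the two nonconstant variables, their Kuznetsov defect is that of the example. Otherwise one of the groups is constant, and their defect is zero. $\square$

For $m\ge3$, the two versions of Kuznetsov independence thus have different optimal exponents. They also differ as exact conditions. The following example adapts the Popescu–Rohrlich box [15] and the inequality of Clauser, Horne, Shimony and Holt [4].

**Example 3.** Let $X$ and $Y$ have values $-1,0,1$. In this order of coordinates, put

$$q_0=(\tfrac14,\tfrac12,\tfrac14),\qquad e_1=(-\tfrac18,0,\tfrac18),\qquad e_2=(\tfrac18,-\tfrac14,\tfrac18).$$

Let both marginal credal sets be $\{q_0+ae_1+be_2:|a|,|b|\le1\}$. The parameters $a$ and $b$ are the expectations of the functions $\xi$ and $\zeta$ of Section 4. The interval $\mathbb E[f]$ has center $f_0=q_0\cdot f$ and radius $N_f=|e_1\cdot f|+|e_2\cdot f|$. Define

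$$p^*=q_0\otimes q_0+e_1\otimes e_1+e_1\otimes e_2+e_2\otimes e_1-e_2\otimes e_2.$$

For all $f(X)$ and $g(Y)$, we have $|p^*\cdot(fg)-f_0g_0|\le N_fN_g$. Moreover,

$$f_0g_0\pm N_fN_g=\tfrac12(f_0+N_f)(g_0\pm N_g)+\tfrac12(f_0-N_f)(g_0\mp N_g).$$

Hence $p^*\cdot(fg)\in\mathbb E[f]\boxtimes\mathbb E[g]$. Taking indicators and constants shows that $p^*$ is a mass function.

Let $Z$ have values $0,1$, with every distribution allowed. Let $K$ be the convex hull of the strong extension of the three marginals together with $p^*\otimes\delta_0$. This credal set has the given marginals, and it is Kuznetsov by the preceding calculation. Now take

$$h=\xi(X)\xi(Y)+\xi(X)\zeta(Y)+\zeta(X)\xi(Y)-\zeta(X)\zeta(Y).$$

Its expectation under $p^*$ is $4$. Under a product of marginal distributions it is $a(a'+b')+b(a'-b')\le2$. Consequently,

$$\overline E[h\,I_{\{Z=1\}}]\le2<4=\overline E[h]\;\overline E[I_{\{Z=1\}}].$$

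So $K$ is not strongly factorizing, and therefore not strongly Kuznetsov. $\square$

## 6. Conclusion

We have extended the containment theorem of Cozman and de Campos to a bound that holds for every closed convex credal set on a finite product space. The optimal exponent is $m/(3m-2)$ for both factorization and Kuznetsov independence (Sections 3 and 4). For their strong versions it is $1/2$ when $m\ge2$ (Section 5).

Two questions remain. First, our upper and lower bounds agree in their dependence on the defect but not in their dependence on $D$, and the best constant is unknown. Second, our exponents describe the worst case over all marginal credal sets. It would be useful to find the optimal rate for given marginals in terms of the shape of their boundaries. Tangent directions drive the examples of Section 4, and they also govern a square-root loss in the reconstruction of quantum states from marginals [19]. Methods from that problem, or from the general theory of error bounds [16], may help.
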